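# Distributed Second-Order Acceleration under Statistical Similarity up to Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed convex optimization in which the server's Hessian is within $\beta$ of the global Hessian except in $k$ directions. The error in these directions is arbitrary, and the directions may change from point to point. For objectives with $L$-Lipschitz Hessian and a solution within distance $R$, we give a deterministic method that communicates only gradients and reaches accuracy $\varepsilon$ in
$$\widetilde O\Big(k+\sqrt{\beta R^2/\varepsilon}+k^{1/7}(LR^3/\varepsilon)^{2/7}\Big)$$
rounds, independently of the dimension. We prove a matching lower bound for deterministic methods once $k$ exceeds a polylogarithmic threshold, whatever the budget of local computation. The last term is absent both when $k=0$ and when the objective is quadratic. Thus a few wrong directions bring back the full second-order oracle complexity, now counted in communication rounds. The matching bound holds with smooth local objectives, and also with a convex server objective. When all local objectives are both smooth and convex, we show that logarithmic rank still forces polynomially many rounds.

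## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\},\tag{1}$$
where $m\ge2$, node $i$ holds a twice differentiable function $f_i$, and node 1 is the server. In one communication round the server broadcasts a point, and the workers return their values and gradients at it. Computation with $f_1$ is free. The goal is to find $x$ with $F(x)-F(x^*)\le\varepsilon$ in few rounds.

**Assumption 1.** The function $F$ is convex, has $L$-Lipschitz Hessian, satisfies $\|\nabla^2F\|\le L_1$, and has a minimizer with $\|x^*\|\le R$.

We write $Q=LR^3/\varepsilon$. Tildes hide powers of the logarithms of $k$, $Q$, $\beta R^2/\varepsilon$ and $L_1R^2/\varepsilon$. In our bounds they hide no dependence on $d$.

**Statistical similarity.** Sokolov et al. [1] obtain (1) by dividing $N$ independent samples among the nodes. A random division makes $\beta=\sup_x\|\nabla^2F(x)-\nabla^2f_1(x)\|$ small. Using $\nabla^2f_1$ in the accelerated inexact Newton extragradient (AINE) method, they reach statistical accuracy in $\widetilde O(\max\{N^{1/7},m^{1/4}\})$ rounds. They also experiment with a split that sorts the examples along a random direction $u$. There the measured mismatch is much larger, and their similarity estimate does not apply.

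**Similarity up to low rank.** The mismatch caused by sorting can be concentrated in very few directions. As an illustration, take the logistic loss $\ell$ with features $a\sim\mathcal N(0,I/d)$. Compare the population Hessian with its version conditioned on the lowest $1/m$ fraction of $\langle u,a\rangle$, where $m\ge3$. At $x=0$ their difference has norm of order $(\log m)/d$.

On the orthogonal complement of $\operatorname{span}\{u,x\}$, however, each Hessian acts as the scalar $\mathbb E\,\ell''(\langle a,x\rangle)/d$. Since $\ell''$ is Lipschitz, the two scalars differ by only $O(\|x\|d^{-3/2}\sqrt{\log m})$. This suggests the following condition, in which $\sigma_j$ denotes the $j$-th largest singular value.

**Assumption 2.** For all $x$, we have $\sigma_{k+1}\big(\nabla^2F(x)-\nabla^2f_1(x)\big)\le\beta$.

**The cost of wrong directions.** How many rounds do the $k$ exceptional directions cost? For $k=0$, gradient sliding [2] moves all dependence on $L$ into local computation. For quadratic functions, preconditioned conjugate gradients handle $k$ outlying eigenvalues in $\widetilde O(k)$ extra steps [3]. Both facts suggest that a small $k$ is nearly free. Table 1 shows that it is not.

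**Table 1.** Communication rounds under Assumptions 1 and 2.

| Setting | Method | Rounds |
|---|---|---|
| $k=0$ | Distributed AINE [1] | $O(\sqrt{\beta R^2/\varepsilon}+Q^{2/7})$ |
| $k=0$ | Gradient sliding [2] | $O(1+\sqrt{\beta R^2/\varepsilon})$ |
| Quadratic $F$, $k\ge1$ | Conjugate gradients [3] | $\widetilde O(k+\sqrt{\beta R^2/\varepsilon})$ |
| $k\ge C\log^2Q$ | This work | $\widetilde\Theta(k+\sqrt{\beta R^2/\varepsilon}+k^{1/7}Q^{2/7})$ |

### 1.1. Related works

**Optimization under similarity.** Local objectives serve as preconditioners in [4, 5] and supply inexact Hessians in [6, 1]. These analyses need similarity in every direction. Arjevani and Shamir [7] proved the basic lower bound against unlimited local computation. The mismatch in their quadratic instances has rank at least proportional to the number of rounds. Such instances give only $\Omega(k)$ rounds under Assumption 2 with $\beta=0$.

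**Second-order methods with limited curvature information.** The exponent $2/7$ is optimal for second-order oracles [8, 9]. Those lower bounds charge for every Hessian, whereas our server has free access to Hessians that are correct up to low rank. Liu et al. [10] extract the large eigenvalues of $\nabla^2F$ from gradients inside an accelerated Newton method, which corresponds to $f_1=0$.

The closest work in technique is that of Zhang, Chen, Liu and Zhang [11]. They show that $\widetilde\Theta(k+k^{1/7}Q^{2/7})$ iterations are optimal when one exact Hessian is available every $k$ gradient steps. We use their extrapolated objective in Lemma 3 and their block chain in Section 3. For $\beta=0$, our upper bound also follows from their method and randomized low-rank recovery. Their lower bound does not transfer, because it depends on rationing Hessian queries.

### 1.2. Our contribution

**Upper bound.** Theorem 1 shows that the costs of $k$ and $\beta$ add. The method corrects the server's Hessian deterministically, and only in directions where it is seen to fail.

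**Lower bounds.** Theorem 2 is the main result. It matches Theorem 1 by hiding a chain of length $K$ behind a mismatch whose rank is polylogarithmic in $K$ at every point of $\mathbb R^d$. The new device is a convex gate that makes the links of the chain take part in a binary search. Theorem 3 gives a polynomial bound when all local objectives are convex and smooth. We do not determine the sharp exponent for that smaller class.

## 2. Distributed Acceleration under Similarity up to Low Rank

**Theorem 1.** Under Assumptions 1 and 2 with $k\ge1$, a deterministic method finds an $\varepsilon$-solution in
$$\widetilde O\Big(k+\sqrt{\beta R^2/\varepsilon}+k^{1/7}Q^{2/7}\Big)\tag{2}$$
rounds. It uses only the workers' gradients and at most one Hessian of $f_1$ per round.

We rescale so that $R=\varepsilon=1$ and $L=Q$. We may assume $Q\ge1$.

### 2.1. Correcting the server Hessian

The first lemma lets us treat approximate matrix products as exact products with a nearby matrix. It uses Powell's symmetric Broyden update.

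**Lemma 1.** Let $A$ be symmetric and $\zeta>0$. Adaptively chosen vectors $g_1,g_2,\dots$ can be answered so that, for every $j$, the first $j$ answers are $A_jg_1,\dots,A_jg_j$ for a symmetric $A_j$ with $\|A_j-A\|\le\zeta$. Answer $i$ needs at most one product of $A$ with a unit vector, computed with error at most $\zeta/(6i^2)$.

*Proof.* Let $A_0=A$, and let $P$ project onto the span of $g_1,\dots,g_{i-1}$. We maintain that $A_{i-1}P$ is known and that $(I-P)(A_{i-1}-A)(I-P)=0$. If $Pg_i=g_i$, take $A_i=A_{i-1}$. Otherwise normalize $(I-P)g_i$ to a unit vector $v$, compute $b\approx Av$, and define
$$e=(I-P)(b-Av),\qquad A_i=A_{i-1}+ev^\top+ve^\top-\langle e,v\rangle vv^\top.$$
Then $A_iP=A_{i-1}P$, and $A_iv=(A_{i-1}P)^\top v+(I-P)b$ is computable. Both invariants persist. The corrections have total norm at most $\sum_i3\zeta/(6i^2)\le\zeta$. ∎

**Lemma 2.** Let $c>0$, $c\ge32\beta$ and $A=\nabla^2F(z)+cI$. In $O\big((S+k)\log(2S(L_1+c)/c)\big)$ rounds, the server can answer $S$ adaptively chosen vectors $g$ with $M^{-1}g$. Here $M$ is a single symmetric matrix, possibly depending on the requests, with $A\preceq M\preceq3A$.

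*Proof.* A finite difference of gradients gives $Av$ to any accuracy in one round. By Lemma 1, we may assume exact products with a symmetric $\widetilde A$, where $\|\widetilde A-A\|\le\zeta$ and $\zeta\le c/32$ is as small as we wish.

At most $k$ eigenvalues of $\nabla^2f_1(z)$ exceed $L_1+\beta$ in absolute value. Replace them by zero, add $cI$, and call the result $B$. Then $E=\widetilde A-B$ satisfies
$$\sigma_{2k+1}(E)\le c/16,\qquad\|E\|\le2L_1+c.$$

We keep a subspace $V$, initially zero, on which $\widetilde A$ is known. If $\Pi$ projects onto $V^\perp$, then the matrix $\widehat A=\widetilde A-\Pi E\Pi$ is known. Call a vector $s$ *bad* if $\|\Pi E\Pi s\|>\frac c8\|s\|$. One product tests this.

Consider a system $\widetilde As=g$. If $\lambda_{\min}(\widehat A)<c/2$, the corresponding eigenvector is bad. Otherwise take $s=\widehat A^{-1}g$, so that $\|s\|\le2\|g\|/c$. Either $s$ is bad or $\|\widetilde As-g\|\le\|g\|/4$. Whenever we find a bad $s$, we add the vectors
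$$v=\Pi s/\|\Pi s\|,\qquad w=\Pi Ev/\|\Pi Ev\|$$
to $V$ and try again.

Suppose this happens $p\ge2k$ times over all systems. The $v_i$ are orthonormal, and so are the $w_i$. The matrix $(\langle w_j,Ev_i\rangle)$ is triangular, because $Ev_i\in V$ after the $i$-th enlargement. Its diagonal entries exceed $c/8$. Therefore
$$(c/8)^p\le\sigma_1(E)\cdots\sigma_p(E)\le\|E\|^{2k}(c/16)^{p-2k},$$
and $p\le2k\log_2(16\|E\|/c)$.

Iterative refinement with $r$ successful solves now gives $A^{-1}g$, for a unit vector $g$, with error at most $2\cdot4^{-r}/c+2\zeta/c^2$. Apply Lemma 1 again, this time to $A^{-1}$ with tolerance $1/(2(L_1+c))$. A small $\zeta$ and $r=O(\log(2S(L_1+c)/c))$ suffice. The answers are exact products with a symmetric $X$ satisfying $\frac12A^{-1}\preceq X\preceq\frac32A^{-1}$. Take $M^{-1}=\frac23X$. ∎

### 2.2. The proximal step

The two curvature estimates in the next proof adapt Lemmas 4.5 and 4.6 of [11].

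**Lemma 3.** Let $\Phi=F+\frac\nu2\|\cdot-\bar z\|^2$ with $\nu>0$. Suppose $\Phi(z)-\min\Phi\le\Delta$, and put $\alpha=(L^2\Delta)^{1/3}$. A point with gap at most $3\Delta/4$ can be found in $O\big(k+\sqrt{(\beta+\alpha)/\nu}\big)$ rounds, up to powers of logarithms of $2+(L_1+\nu)/\alpha$ and $2+(\beta+\alpha)/\nu$.

*Proof.* Shift so that $z=0$ and $\min\Phi=0$. Put $H=\nabla^2\Phi(0)$ and $\delta=(\Delta/L)^{1/3}$. Let $J\ge1$ be the least integer with $2^{-J}(L_1+\nu)\le\alpha$, and define
$$\Psi(x)=\sum_{j=0}^Jw_j\Phi(\theta_jx),\qquad\theta_j=\frac{J+j}{2J},$$
where $w_j=2^{-j-1}$ for $j<J$ and $w_J=2^{-J}$. The function $\Psi$ is convex and nonnegative, and its Hessian is $L$-Lipschitz.

*Curvature.* For $j<J$ and $\gamma=1/(J+j+1)$, convexity gives
$$\Phi(\theta_jx\pm\gamma v)\le(1-\gamma)\Phi(\theta_{j+1}x)+\gamma\Phi(\pm v).$$
Take $\|v\|=\delta$, add the two inequalities, and expand both sides to second order. Since $1/(2J)\le\gamma\le1/2$, we get
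$$v^\top\nabla^2\Phi(\theta_jx)v\le2Jv^\top Hv+8J^2\big(\Phi(\theta_{j+1}x)+\Delta\big).$$
Sum with the weights $w_j\le2w_{j+1}$, and bound the term $j=J$ by $\alpha I$. This yields
$$\nabla^2\Psi(x)\preceq2JH+25J^2\alpha I\quad\text{whenever }\Psi(x)\le\Delta.\tag{3}$$

*Acceleration.* Use Lemma 2 with $c=\nu+32(\beta+J\alpha)$, and let $|\cdot|$ be the norm defined by $2JM$. Starting from $x_{-1}=x_0=0$, run Nesterov's method with its usual coefficients $b_t\in[0,1]$:
$$y_t=x_t+b_t(x_t-x_{t-1}),\qquad x_{t+1}=y_t-(2JM)^{-1}\nabla\Psi(y_t).$$
We claim that $\Psi(x_t)+\frac12|x_t-x_{t-1}|^2\le\Delta$ for all $t$.

Assume this at step $t$, and let $\rho=\sqrt{2\Delta}$. The $|\cdot|$-ball of radius $3\rho$ about $x_t$ has Euclidean radius less than $\delta$. By (3) and the Lipschitz Hessian, $\Psi$ is 1-smooth in $|\cdot|$ on that ball. The dual norm of $\nabla\Psi(x_t)$ is at most $\rho$, since otherwise a step of length $\rho$ would make $\Psi$ negative. Hence $|y_t-x_t|\le\rho$ and $|x_{t+1}-y_t|\le2\rho$. Both points lie in the ball, so smoothness and convexity give
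$$\Psi(x_{t+1})+\tfrac12|x_{t+1}-u|^2\le\Psi(u)+\tfrac12|y_t-u|^2\quad\text{for all }u.\tag{4}$$
Taking $u=x_t$ proves the claim. The standard analysis [12] uses only (4) and convexity, and gives $\Psi(x_S)\le\Psi(u)+2|u|^2/S^2$ for every $u$.

*Distance.* Let $u$ minimize $\Phi$. Then $\|u\|^2\le2\Delta/\nu$ and $\Psi(u)\le\Delta/2$. If $u\ne0$, put $e=u/\|u\|$ and $l=\min\{\|u\|,\delta\}$. We have
$$\Delta\ge\int_0^{\|u\|}s\,e^\top\nabla^2\Phi(se)e\,ds\ge\frac{l^2}2e^\top He-\frac{Ll^3}3,$$
so $u^\top Hu\le3\max\{\Delta,\alpha\|u\|^2\}$. It follows that $|u|^2=O\big(J^2\Delta(1+(\beta+\alpha)/\nu)\big)$.

Thus $S=O\big(J\sqrt{1+(\beta+\alpha)/\nu}\big)$ steps give $\Psi(x_S)\le3\Delta/4$. By Jensen's inequality, $(\sum_jw_j\theta_j)x_S$ is the required point. Each gradient of $\Psi$ costs $J+1$ rounds, and Lemma 2 bounds the remaining cost. ∎

**Lemma 4.** Let $\lambda\ge1/4$, and let $r_*$ be the distance from $z$ to the minimizer of $F+\frac\lambda2\|\cdot-z\|^2$. A point $y$ with
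$$\|\nabla F(y)+\lambda(y-z)\|\le1/4\tag{5}$$
can be found in $\widetilde O\big(k+\sqrt{\beta/\lambda}+(Lr_*/\lambda)^{1/3}\big)$ rounds without knowing $r_*$. Here the logarithms also involve $\lambda$ and $2+r_*$.

*Proof.* Suppose first that some $r\ge r_*$ is known. Write $\Phi_\nu=F+\frac\nu2\|\cdot-z\|^2$. For $\nu\ge\lambda$, its minimizer is within $r$ of $z$.

Start at $z$ with the least $\nu=2^j\lambda\ge L_1$, $j\ge0$. The gap is at most $\nu r^2$. Five applications of Lemma 3 reduce it to $\nu r^2/4$. Halving $\nu$ increases the gap by at most $\nu r^2/4$, which restores the initial condition. Continue down to $\nu=\lambda$. Then reduce the gap to $1/(32(L_1+\lambda))$, which implies (5). Every call has $\Delta\le\nu r^2$, so $\sqrt{\alpha/\nu}\le(Lr/\lambda)^{1/3}$.

For unknown $r_*$, try $r=2^i\lambda/L$ for $i=0,1,\dots$ until (5) holds. The cost bound for a trial holds even when its guess is wrong. ∎

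### 2.3. The outer method and restarts

We use the Monteiro–Svaiter scheme [8]. As in [13], the step sizes are fixed in advance and the inner costs are bounded in total.

**Algorithm 1.**

1. Set $K=\lceil(Q/k^3)^{2/7}\rceil$, $\lambda=K^2/4$, $A_0=0$ and $x_0=v_0=0$.
2. For $t=1,\dots,K$:
   - Find $a_t>0$ with $\lambda a_t^2=A_{t-1}+a_t=:A_t$.
   - Set $z_t=(A_{t-1}x_{t-1}+a_tv_{t-1})/A_t$.
   - Obtain $x_t$ from Lemma 4 at $z_t$.
   - Set $v_t=v_{t-1}-a_t\nabla F(x_t)$.
3. Return $x_K$.

*Proof of Theorem 1.* Let $P_t=A_t(F(x_t)-F(x^*))+\frac12\|v_t-x^*\|^2$. Convexity gives
$$P_t-P_{t-1}\le\frac{A_t}{2\lambda}\Big(\|\nabla F(x_t)+\lambda(x_t-z_t)\|^2-\lambda^2\|x_t-z_t\|^2\Big).$$
Since $t^2/(4\lambda)\le A_t\le t^2/\lambda$, summing and using (5) yields
$$F(x_K)-F(x^*)+\frac18\sum_tt^2\|x_t-z_t\|^2\le1.$$
So $x_K$ has the required accuracy.

The exact proximal distances satisfy $r_t\le\|x_t-z_t\|+K^{-2}$, and hence $\sum_tt^2r_t^2=O(1)$. By Hölder's inequality,
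$$\sum_tr_t^{1/3}\le\Big(\sum_tt^2r_t^2\Big)^{1/6}\Big(\sum_tt^{-2/5}\Big)^{5/6}=O(\sqrt K).$$
Lemma 4 therefore gives $\widetilde O(kK+\sqrt\beta+Q^{1/3}K^{-1/6})$ rounds in total. This is (2). ∎

**Corollary 1.** If $F$ is also $\mu$-strongly convex, the bound on the distance to $x^*$ can be halved in
$$\widetilde O\Big(k+\sqrt{\beta/\mu}+k^{1/7}(LR/\mu)^{2/7}\Big)$$
rounds.

*Proof.* Apply Theorem 1 from the current point with $\varepsilon=\mu R^2/8$. ∎

## 3. Lower Bounds

We consider all deterministic methods in which the server evaluates $f_1$ at no more than $d/2$ points. An evaluation returns the value and the derivatives of all orders. The results hold for every sufficiently large $d$, so they cover any budget of local evaluations that is independent of the dimension. In particular, they cover Algorithm 1. Below, $c$ and $C$ are absolute positive constants.

**Theorem 2.** Let $Q\ge C$, $k\ge C\log^2Q$ and $\beta\ge0$. Every such method needs
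$$\widetilde\Omega\Big(k+\sqrt{\beta R^2/\varepsilon}+k^{1/7}Q^{2/7}\Big)$$
rounds on some instance satisfying Assumptions 1 and 2 with $L_1=O(\beta+LR+k^2\varepsilon/R^2)$. This remains true under either of the following additional requirements:

- (i) every $f_i$ has $L$-Lipschitz Hessian;
- (ii) $f_1$ is convex and infinitely differentiable.

**Theorem 3.** Let $\min\{Q,m\}\ge C$ and $k\ge C\log Q$. Every such method needs $\min\{Q,m\}^c$ rounds on some instance satisfying Assumptions 1 and 2 with $\beta=0$, in which every $f_i$ is convex, has $L$-Lipschitz Hessian, and satisfies $\|\nabla^2f_i\|\le LR$.

We use a chain of hidden directions and a resisting oracle, as in [14, 9, 11], with flat regions near zero as in [15]. The server's function must omit whichever link is being discovered. The difficulty is that omitting many active links at one point would create a mismatch of high rank. We prevent this by making each link test logarithmically many coordinates, so that any two links impose conflicting tests on a common coordinate.

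### 3.1. A gated chain

Fix $K=2^h\ge2$ and an integer $q\ge1$. For $0\le t<K$, consider the $h+1$ dyadic subintervals of $[0,K]$ that contain $[t,t+1]$. Let $\mathcal L_t$ be the set of their left endpoints and $\mathcal R_t$ the set of their right endpoints. Then $t\in\mathcal L_t$, $t+1\in\mathcal R_t$, and
$$\mathcal R_t\cap\mathcal L_{t'}\ne\emptyset\qquad(t<t').\tag{6}$$
Indeed, the intersection contains the midpoint of the smallest dyadic interval containing both unit intervals. Let $n_a$ be the number of $t$ with $a\in\mathcal L_t\cup\mathcal R_t$, so that $\sum_an_a=2K(h+1)$.

The hidden data are:

- orthonormal vectors $e_0,\dots,e_K$;
- subspaces $W_0,\dots,W_{K-1}$ of dimension $2q$, orthogonal to each other and to all $e_a$;
- orthonormal vectors $w_{t,1},\dots,w_{t,q}\in W_t$.

For $x\in\mathbb R^d$, let $u_t$ be its projection onto $W_t$, and set
$$s_a=\frac{\langle e_a,x\rangle}{\sqrt{n_a}},\qquad u_{t,i}=\langle w_{t,i},x\rangle,\qquad u_{t,0}=\frac{s_t}{\sqrt q},\qquad u_{t,q+1}=\frac{s_{t+1}}{\sqrt q}.$$

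Let $\varphi$ be a smooth convex function that vanishes on $(-\infty,0]$ and equals $r-\frac12$ for $r\ge1$. Then $0\le\varphi'\le1$ and $r-1\le\varphi(r)\le r_+$. With $D=1+26K(q+1)$, define
$$Y_t=\Big(\sum_{i=0}^q(u_{t,i}-u_{t,i+1})^2\Big)^{1/2},\qquad\rho_t=\varphi\Big(\sqrt{(\|u_t\|^2+s_t^2)/2}-1\Big),$$
$$\gamma_t=24+8\varphi(\rho_t-D)+8\sum_{a\in\mathcal L_t}\varphi(\rho_t-s_a-1),\qquad g_t=\varphi(Y_t-\gamma_t),$$
$$F_0=\frac{\varphi(D-s_0)}{q+1}+\sum_{t=0}^{K-1}(\gamma_t+g_t).$$
We call $g_t$ a link and $\gamma_t$ its gate.

**Lemma 5.**

- (a) The functions $F_0$ and $F_0-g_t$ are convex. The second and third derivatives of $F_0$ are $O(h^3)$.
- (b) The minimum of $F_0$ is $24K$. It is attained at a point $\bar x$ with all $s_a=D$ and with norm $R_0=O(qK^{3/2}h^{1/2})$. If $s_K=0$, then $F_0\ge25K$.
- (c) If $Y_t\ge\gamma_t$ and $|s_{t+1}|\le1+\rho_t/8$, then
$$Y_t\le4\rho_t+8,\qquad4\le\rho_t\le2D,\qquad s_a\ge\rho_t/2\quad(a\in\mathcal L_t).$$

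*Proof.* (a) The functions $Y_t,\rho_t,\gamma_t$ are convex. The map $(Y,\gamma)\mapsto\gamma+\varphi(Y-\gamma)$ is convex and nondecreasing in both arguments. This proves convexity.

Term $t$ is a function of $\xi_t(x)=(u_t,(s_a)_{a\in\mathcal L_t\cup\mathcal R_t})$. Its $j$-th derivative in these variables is $O(h^j)$ for $j=1,2,3$, because the norms are differentiated only where they are at least one. The weights $n_a$ ensure that
$$\sum_t\|\xi_t(v)\|^j\le\|v\|^j\qquad(j=2,3),\tag{7}$$
which gives the bound for the sum.

(b) Clearly $F_0\ge24K$. Equality holds at $s_a=D$ and $u_t=Dq^{-1/2}\sum_iw_{t,i}$. This point has squared norm $D^2K(2h+3)$. By Cauchy–Schwarz,
$$\gamma_t+g_t\ge Y_t-1\ge\frac{s_t-s_{t+1}}{q+1}-1.$$
If $s_K=0$, summing gives $F_0\ge(D-1)/(q+1)-K=25K$.

(c) We have
$$Y_t\le2\|u_t\|+|s_t|+|s_{t+1}|\le\sqrt{10}(\rho_t+2)+1+\rho_t/8\le4\rho_t+8.$$
Compare this with the three lower bounds $24$, $24+8(\rho_t-D-1)$ and $24+8(\rho_t-s_a-2)$ on $\gamma_t$. ∎

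Say that $x$ is *at stage $t$* if $s_a=0$ and $u_a=0$ for all $a>t$. Let $\mathcal D_t$ consist of $e_a$ and $W_a$ for $a\le t$, together with the $w_{a,i}$ for $a<t$. Call a function *silent* if, for every $t<K$, its germ at each stage-$t$ point is determined by $\mathcal D_t$.

Near a stage-$t$ point we have $\rho_{t'}=g_{t'}=0$ for $t'>t$, and $\gamma_{t'}$ involves only the $s_a$ with $a\le t$. Hence $\mathcal D_t$ determines the germ of $F_0-g_t$ there.

**Lemma 6.** Suppose that $f_1$ and $F-F_0$ are silent, and let $f_i=(mF-f_1)/(m-1)$ for $i\ge2$. For any method that uses at most $Kq$ rounds, the hidden data can be chosen so that its output has $s_K=0$.

*Proof.* Divide the run into $K$ stages of $q$ rounds. Assign each local evaluation to the next round, and those after the last round to the last stage. At the start of stage $t$, choose $e_t$ and $W_t$ orthogonal to all earlier queries and all earlier choices. Choose $e_K$ in the same way at the end, and also orthogonal to the output. This is possible for large $d$. Every query made in stage $t$ is then a stage-$t$ point, so $\mathcal D_t$ answers the local evaluations.

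At the $i$-th round of stage $t$, choose $w_{t,i}\in W_t$ orthogonal to the previous $w_{t,j}$ and to the first $i$ points broadcast in this stage. There are at most $2q-1$ constraints. At the current point, $u_{t,j}=0$ for all $j\ge i$. So the value and gradient of $g_t$ involve only $\mathcal D_t$ and $w_{t,1},\dots,w_{t,i}$. The same is then true of $F$ and of all the messages. Thus every answer is consistent with all later choices. ∎

### 3.2. Smooth local objectives

*Proof of Theorem 2(i).* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$, and supported in $[-1,1]$. Set
$$G_t=g_t\prod_{a\in\mathcal R_t}\chi\Big(\frac{8s_a}{1+\rho_t}\Big),\qquad F=F_0,\qquad f_1=F_0-\sum_tG_t.$$
Near a stage-$t$ point, all factors with $a>t$ equal one. In particular $G_t=g_t$ there, so $f_1$ is silent.

*Rank.* Lemma 5(c) applies on the support of $G_t$. There we also have $|s_a|\le\rho_t/4$ for $a\in\mathcal R_t$. If a point lies in the supports of $G_t$ and $G_{t'}$ with $t<t'$, then (6) provides an index $a$ with
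$$\rho_{t'}/2\le s_a\le\rho_t/4.$$
All these values of $\rho$ lie in $[4,2D]$, so at most $\log_2D$ supports contain any one point. Each $G_t$ depends on $2q+2h+2$ linear forms. Hence
$$\operatorname{rank}(\nabla^2F-\nabla^2f_1)\le(2q+2h+2)\log_2D\quad\text{on }\mathbb R^d.\tag{8}$$

*Smoothness.* On the support of $G_t$ we have $g_t=O(1+\rho_t)$. The derivatives of orders one to three of $s_a/(1+\rho_t)$, for $a\in\mathcal R_t$, are $O(1/(1+\rho_t))$ there. By the product rule and (7), every $f_i$ has second and third derivatives $O(h^3)$.

*Scaling.* Replace each function $f$ by $(4\varepsilon/K)f(R_0x/R)$. By Lemmas 5 and 6, $Kq$ rounds do not suffice. The Hessians are $L$-Lipschitz and bounded by $LR$ provided that
$$Q\ge Cq^3K^{7/2}h^{9/2}.\tag{9}$$
If $k\le Q^{1/3}$, take $q=\lfloor k/(4\log_2Q)\rfloor$ and the largest $K=2^h$ satisfying (9). Then the right side of (8) is at most $k$, and $Kq=\widetilde\Omega(k^{1/7}Q^{2/7})$. If $k>Q^{1/3}$, this term is at most $k$.

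The other two terms follow from the classical first-order bound [14]. It states that, for any $H>0$, any deterministic method has error $\Omega(HR^2/T^2)$ after $T$ queries on some convex quadratic whose Hessian has norm at most $H$ and rank $O(T)$. Take $f_1=0$, and use either $H=\beta$, or $H=Ck^2\varepsilon/R^2$ with $T=ck$. ∎

**Remark 1.** The exponent $2/7$ persists when every node computes locally and messages are arbitrary. Take $m=2$, $q=1$ and $f_{1,2}=F_0\mp\sum_t(-1)^tG_t$. At stage $t$, first simulate the node whose function omits $g_t$, then fix $\mathcal D_{t+1}$, and then simulate the other node, whose function omits $g_{t+1}$. Each exchange of messages advances one stage.

### 3.3. A convex server objective

We now use cutoffs at a fixed scale. Let $\chi_a:\mathbb R\to[0,1]$ be smooth, equal to one near zero, and supported in $[-1,1]$. Redefine
$$X_t=\prod_{a\in\mathcal R_t}\chi_a(s_a),\qquad G_t=g_tX_t,\qquad G=\sum_tG_t.$$
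As before, $F_0-G$ is silent. On the support of $G_t$, Lemma 5(c) gives
$$g_t\le8D+8,\qquad s_a\ge2\quad(a\in\mathcal L_t),\qquad|s_a|\le1\quad(a\in\mathcal R_t).\tag{10}$$
By (6), the supports are disjoint. So $\nabla^2G$ has rank at most $2q+2h+2$.

For $x\in\operatorname{supp}G_t$, let $Z(x)=\{a\in\mathcal R_t:s_a\in\operatorname{supp}\chi_a'\}$. Outside these supports let $Z(x)=\emptyset$. Lemma 5(a) gives $\nabla^2F_0-X_t\nabla^2g_t\succeq0$. Every other term of $v^\top\nabla^2G_tv$ contains a factor $s_a(v)$ with $a\in Z(x)$. Put $\mu=K/R_0^2$. Young's inequality gives
$$v^\top\nabla^2(F_0-G)(x)v\ge-\frac\mu2\|v\|^2-\Lambda\sum_{a\in Z(x)}s_a(v)^2,\tag{11}$$
where $\Lambda$ is polynomial in $K$, $q$ and the derivative bounds of the $\chi_a$.

Adding $\frac\mu2\|x\|^2$ to $F_0$ keeps the minimizer within radius $R_0$ and leaves a gap of at least $K/2$ on $\{s_K=0\}$. It remains to cancel the last term of (11) by a silent function with low-rank Hessian.

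For this we arrange $\{1,\dots,K\}$ in a binary search tree. An interval $I$ has as its pivot the element $b$ divisible by the highest power of two, and its children are $I^-=\{a\in I:a<b\}$ and $I^+=\{a\in I:a>b\}$. The tree has height $h+1$. The search for $t+\frac12$ visits exactly the nonzero elements of $\mathcal L_t\cup\mathcal R_t$.

*Proof of Theorem 2(ii).* Take $\chi_a=\chi$. Let $\omega^\pm:\mathbb R\to[0,1]$ be smooth with disjoint supports, with $\omega^-=1$ on $(-\infty,1]$ and $\omega^+=1$ on $[2,\infty)$. Set $\Gamma_\emptyset=0$ and
$$\Gamma_I=\omega^-(s_b)\Gamma_{I^-}+\omega^+(s_b)\Gamma_{I^+}+\psi_b(s_b).$$
Let $\mu'=\mu/(2h+2)$. We choose the functions $\psi_b$ from the leaves upward, so that $\Gamma_I$ and its derivatives are bounded and
$$v^\top\nabla^2\Gamma_I(x)v\ge\Lambda\sum_{a\in Z(x)\cap I}s_a(v)^2-\operatorname{height}(I)\,\mu'\|v\|^2.\tag{12}$$

If $Z(x)$ meets $I^-$, then $b\in\mathcal R_t$, and $\omega^-(s_b)=1$ by (10). If it meets $I^+$, then $b\in\mathcal L_t$ and $\omega^+(s_b)=1$. So the positive terms in the children's bounds carry over.

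The terms containing derivatives of $\omega^\pm$ vanish unless $s_b\in[1,2]$. Their sum is at least $-P_bs_b(v)^2-\frac{\mu'}2\|v\|^2$ for some finite $P_b$. Choose a smooth, compactly supported $\psi_b$ that vanishes near zero and satisfies
$$\psi_b''\ge\Lambda+P_b\ \text{ on }\{\tfrac12\le|s|\le2\},\qquad\psi_b''\ge-\mu'/2\ \text{ on }\mathbb R.$$
To obtain it, multiply a suitable convex function of linear growth by a sufficiently wide cutoff. This proves (12).

Let $\Gamma$ be the function at the root. It is silent, because each $s_b$ enters only through functions that are constant near zero. Locally only one child of each node contributes, so $\nabla^2\Gamma$ has rank at most $h+1$. Set
$$F=F_0+\tfrac\mu2\|x\|^2,\qquad f_1=F-G+\Gamma.$$
By (11) and (12), $f_1$ is convex. The mismatch has rank at most $2q+3h+3$. The scaling and the quadratic instances of Section 3.2 finish the proof. ∎

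**Remark 2.** With $q=1$ and $Q$ large enough, this construction gives $\Omega(2^{k/3})$ rounds for every $k\ge8$, with $\beta=0$. The corresponding cost for quadratic objectives is $\widetilde O(k)$.

### 3.4. Convex and smooth local objectives

The derivatives of $\Gamma$ above grow rapidly with the height of the tree. To keep them polynomial, we make $\Gamma$ convex where $s_1,\dots,s_K$ is almost nonincreasing, and add a common penalty elsewhere.

*Proof of Theorem 3.* Take $q=1$. In this proof, "polynomial" means at most $K^{O(1)}$. Let $\eta=1/(20K)$ and $\theta_a=10a\eta$. Choose $\chi_a$ equal to one on $[-\theta_a,\theta_a]$, supported in $[-\theta_a-\eta,\theta_a+\eta]$, and with polynomial derivatives up to order three. Then $\Lambda$ in (11) is polynomial, and so are the derivatives of $G$.

*The penalty.* Define the convex function
$$V=\sum_{1\le a<b\le K}\varphi\Big(\varphi\big(\tfrac{8s_b}\eta-1\big)-\tfrac{8s_a}\eta-1\Big)+\sum_{a=1}^K\varphi\big(-\tfrac{8s_a}\eta-1\big)+\frac{\|x\|^2}{R_0^2}.$$
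It is silent, and $V(\bar x)=1$. On the open set $\mathcal U=\{V<3\}$ we have
$$\|x\|\le2R_0,\qquad s_a\ge-\eta,\qquad s_b\le s_a+\eta\quad(1\le a\le b\le K).\tag{13}$$
The function $\varphi(V-1)$ is convex and silent, and it vanishes at $\bar x$. Its second and third derivatives are polynomial. Outside $\mathcal U$, its Hessian is at least $2I/R_0^2$.

*The correction.* Let $\psi_a$ be smooth and convex, zero below $\theta_a-\eta$, and equal to an affine function $\ell_a$ above $\theta_a+2\eta$. Choose it with polynomial derivatives and with $\psi_a''\ge\Lambda$ on $[\theta_a,\theta_a+\eta]$. On $\mathcal U$, the Hessian of $\sum_a\psi_a(s_a)$ cancels the last term of (11). We extend this sum from $\mathcal U$ to a function with low-rank Hessian on $\mathbb R^d$.

Let $\omega_b^\pm$ be smooth $[0,1]$-valued functions of $s_b$ with disjoint supports and polynomial derivatives. Require $\omega_b^-=1$ for $s_b\le\theta_b-3\eta$, and $\omega_b^+=1$ for $s_b\ge\theta_b+3\eta$. Define $\Gamma_\emptyset=0$ and
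$$\Gamma_I=\kappa(\psi_b(s_b))+(1-\omega_b^-)\,\kappa\Big(\sum_{a\in I^-}\ell_a(s_a)\Big)+\omega_b^-\Gamma_{I^-}+\omega_b^+\Gamma_{I^+}.$$
Here $\kappa(r)=r\chi(r/P)$, with a polynomial $P$ large enough that $\kappa$ acts as the identity on these arguments when $\|x\|\le2R_0$. The root function $\Gamma$ has four properties.

1. It equals $\sum_a\psi_a(s_a)$ on $\mathcal U$. By (13), $\omega_b^-\ne1$ implies $\psi_a(s_a)=\ell_a(s_a)$ for all $a<b$, and $\omega_b^+\ne1$ implies $\psi_a(s_a)=0$ for all $a>b$. Induction on $I$ gives the identity.
2. Its Hessian has rank at most $2h+2$. Locally only one child contributes, and each level adds two linear forms.
3. It is silent. Near a stage-$t$ point, $b>t$ gives $\Gamma_I=\Gamma_{I^-}$. If $b\le t$, then $s_b$ and all forms indexed by $I^-$ are known, and we recurse into $I^+$.
4. Its derivatives up to order three are polynomial. If $M_j(l)$ bounds the $j$-th derivative at heights up to $l$, then $M_j(l+1)\le M_j(l)+K^{O(1)}\big(1+\sum_{i<j}M_i(l)\big)$. Now use induction on $j=0,1,2,3$.

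*The instance.* Set
$$F=F_0+\tfrac\mu2\|x\|^2+\Lambda'\varphi(V-1),\qquad f_1=F-G+\Gamma,\qquad f_i=F+\frac{G-\Gamma}{m-1}\quad(i\ge2).$$
On $\mathcal U$, we have $\nabla^2f_1\succeq0$ by (11) and property 1. Outside $\mathcal U$, the same holds for a sufficiently large polynomial $\Lambda'$. The other $f_i$ are convex once $m$ exceeds a polynomial, because $F$ is $\mu$-strongly convex.

The penalty is nonnegative and vanishes at $\bar x$, so the bounds on the radius and the gap are unchanged. The mismatch has rank $O(h)$, and all second and third derivatives are polynomial. After scaling, Lemma 6 shows that $K$ rounds do not suffice whenever $K^{C}\le\min\{Q,m\}$. ∎

## 4. Application to Stochastic Optimization

Consider the setting of [1]. The goal is to minimize $\mathbf F(x)=\mathbb Ef(x,\xi)$ from $N$ independent samples, where the losses are convex and $L_0$-Lipschitz with $L$-Lipschitz Hessians. Let $F$ be the empirical objective with a quadratic regularizer of strength $\mu=\widetilde\Theta(L_0/(R\sqrt N))$, and let $x_F^*$ be its minimizer. As in [1], assume that both minimizers lie within distance $R$ of the starting point. The transfer inequality in [1, Section 1], based on [16], states that with high probability
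$$\mathbf F(x)-\min\mathbf F\le L_0\|x-x_F^*\|+\widetilde O(L_0R/\sqrt N)\quad\text{for all }x.$$
It does not depend on how the samples are divided. The assumptions on the losses also give $L_1\le\mu+2\sqrt{LL_0}$. Applying Corollary 1 $O(\log N)$ times yields the following bound.

**Corollary 2.** Treat $L_0$, $L$ and $R$ as constants. For any split satisfying Assumption 2 with $k\ge1$, accuracy $\widetilde O(N^{-1/2})$ is reached with high probability in
$$\widetilde O\big(k+\beta^{1/2}N^{1/4}+(kN)^{1/7}\big)$$
rounds. For $\beta=\widetilde O(\sqrt{m/N})$, this is $\widetilde O(\max\{k,m^{1/4},(kN)^{1/7}\})$.

Thus the rate of [1] survives an arbitrary error in polylogarithmically many directions. For problem (1) at accuracy $N^{-1/2}$, the term $N^{1/7}$ can be removed when $k=0$, but by Theorem 2 it is necessary when $k\ge C\log^2N$. This lower bound concerns worst-case instances of (1). We do not claim that sorting independent data produces such instances.

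## 5. Conclusion

We determined, up to logarithmic factors, the deterministic communication complexity of convex optimization with a Lipschitz Hessian when similarity fails in $k\ge C\log^2Q$ directions. The exceptional directions cost $k+k^{1/7}Q^{2/7}$ rounds, and local computation cannot remove this cost. Polynomially many rounds remain necessary when all local objectives are convex and smooth and the number of workers is polynomial in $Q$.

Three questions are left open: the sharp exponent for that last class, the exact complexity for smaller $k$, and the dependence on $k$ for randomized methods.
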